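\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\mathbf{y}}
\newcommand{\goal}{\mathcal{Y}}
\newcommand{\Exc}{\mathcal{E}}
\title{Exact Information Provision for Hybrid Workers:\\
All Closed Stateless Goals and a Class of\\ Risk-Dependent Capacity Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner sends a public signal about an uncertain infection risk, and workers decide whether to attend in person. The planner maximizes the probability that the equilibrium, assumed unique, lies in a goal set. For stateless (risk-independent) convex goals and a cost affine in a scalar risk, Shah, Amin and Jaillet found the optimal mechanism explicitly, except in part of one regime. We solve the stateless problem for every closed goal set and every prior, allowing multidimensional risk and nonlinear costs. Three signals always suffice, and two can lose half of the optimal value. When the risk is scalar and raises the cost, the value and the mechanism have closed forms. We then extend the explicit solution to capacity limits that tighten with a scalar risk. Under a ratio condition on the cost and a monotonicity condition on the limit, the value for an arbitrary prior is the unique root of a scalar equation defined by one differential equation. Both conditions hold for every cap on the infection cost in the affine model. The optimal mechanism secures compliance below a cutoff and gives up the states above it. In contrast to the stateless case, optimality can require a continuum of signals.
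\end{abstract}

\section{Introduction}
\subsection{Motivation}
A public health authority that cannot dictate attendance at a workplace can still choose what to publish about the risk of infection. Workers weigh this information against the benefit of attending, so the disclosure rule affects how crowded the workplace becomes. Shah, Amin and Jaillet \cite{SAJ22} model this as an information design problem. The planner has a set of acceptable outcomes and wants the equilibrium to land in it as often as possible. The objective is \emph{stateless} if the set is fixed and \emph{stateful} if it varies with the true risk.

The main theorem of \cite{SAJ22} (Theorem 3.1 there) concerns a closed convex stateless goal and an infection cost that is affine in a scalar risk with a continuous prior. It gives an optimal mechanism with at most two signals in four regimes. These regimes are not exhaustive. When the prior mean falls between two acceptable ranges, the theorem applies only under a condition that lets the planner succeed with certainty. Otherwise \cite{SAJ22} resorts to a family of convex programs, with one signal for each acceptable range and one for failure. The theorem also has no counterpart for stateful goals, which \cite{SAJ22} treats by a linear program when the risk takes finitely many values. We address both limitations.

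In Section \ref{sec:stateless}, we solve the stateless problem in all regimes. Theorem \ref{thm:stateless} allows any closed goal set, any prior on a general state space, and any bounded cost that is continuous and nondecreasing in attendance, provided equilibria are unique. Only the two acceptable attendance levels nearest to the no-information equilibrium matter, and three signals suffice. If the risk is scalar and the cost is nondecreasing in it, the value is $\min\{1,h_L+h_H\}$ for two explicit tail probabilities. In that case we also determine exactly when the third signal is needed.

In Section \ref{sec:stateful}, which contains the main technical work, we let the capacity limit tighten with a scalar risk. Theorem \ref{thm:stateful} gives the exact value and an optimal mechanism for every prior, under two assumptions (A1) and (A2) that do not involve the prior. They hold for the first stateful objective proposed in \cite{SAJ22}, a cap on the infection cost, whenever the cost is affine or saturates exponentially (Proposition \ref{prop:scope}). They do not hold for all capacity limits. However, suppose that the cost is continuous and that the states in which full disclosure meets the limit form an initial segment. Then (A2) is necessary for our cutoff structure to be optimal at every prior (Proposition \ref{prop:sharp}).

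Section \ref{sec:numerical} compares the mechanisms with standard benchmarks. The proofs are in the appendix.

\subsection{Related Literature}
The closest work after \cite{SAJ22} is its extension by the same authors \cite{SAJ23}, which keeps the affine cost. For a goal made of $n$ intervals, it reduces the search to $n+1$ signals, and it solves the intermediate regime with two signals under an additional condition. For state-dependent preferences and a continuous prior, it computes approximately optimal mechanisms by discretization. Its error bound is for Lipschitz preferences, which excludes the indicator objectives studied here.

Our stateless analysis uses the standard merging of signals from Kamenica and Gentzkow \cite{KG11}. The resulting two-constraint problem is of the generalized Neyman--Pearson type \cite{DW51}. When only the posterior mean matters, persuasion has a well-developed theory \cite{GK16,DM19,KMS21,ABSY23}. For affine costs, our reduction leads to a three-action problem of the kind analyzed in \cite{GK16}, and the closed form could also be obtained with those tools. They do not apply directly to nonlinear costs or to stateful goals.

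For stateful goals we certify optimality by prices on states and multipliers on incentive constraints. This form of duality is due to Kolotilin \cite{K18}. Kolotilin, Corrao and Wolitzky \cite{KCW23} develop it further, show that pooling states in pairs is without loss, and describe nested pairings by differential equations. They assume smooth utilities and a sender payoff strictly increasing in the action. Our objective is discontinuous, so we construct the multiplier directly, by a multiplicative version of Rockafellar's chain construction \cite{R66}.

State-dependent thresholds also arise in the stress tests of Goldstein and Leitner \cite{GL18} and in the lemons market of \cite{DH25}. The idea of ranking states by a gain-to-cost ratio comes from \cite{GL18}. In those models weak types are pooled with strong types whose own thresholds are also met. Under our assumptions the high states cannot meet their thresholds alone. The planner must choose which of them to give up, and the cost of securing one state depends on the entire pairing.

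\section{Model and Problem Formulation}
\label{sec:model}
We use the model of \cite{SAJ22} with a more general state space and cost. Throughout, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

\subsection{Agents and Infection Cost}
A unit mass of non-atomic agents consists of $K$ groups. Group $k$ has mass $x_k>0$ and benefit $v_k$ from attending, where $v_1>\dots>v_K>0$. An outcome is a vector $\fin$ of remote masses $y_k\in[0,x_k]$. Its \emph{occupancy} is $u=1-\sum_k y_k$.

The state $\theta$ has an arbitrary prior $F$ on a standard Borel space $\Theta$. Remote work pays $0$ and attending pays $v_k-\beta(\theta,u)$. The cost $\beta$ is bounded, Borel in $\theta$, and continuous and nondecreasing in $u$, with $\beta(\theta,0)=0$.

We call the model \emph{ordered} if $\Theta=[0,M]$ and $\beta$ is nondecreasing in $\theta$. Two examples are
\begin{align}
\beta(\theta,u)&=\theta c(u)+c_0(u) &&\text{[affine]},\label{eq:affine}\\
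\beta(\theta,u)&=\bar\beta\,\big(1-e^{-\theta c(u)}\big) &&\text{[saturating]}.\label{eq:sat}
\end{align}
Here $\bar\beta>0$, the function $c$ is strictly increasing, $c_0$ is nondecreasing, and both are continuous and vanish at $0$. The cost in \cite{SAJ22,SAJ23} is \eqref{eq:affine}.

\begin{defn}
An outcome $\fin$ with occupancy $u$ is an equilibrium under a belief $G$ if, for each $k$, $v_k>\E_G\beta(\theta,u)$ implies $y_k=0$, and $v_k<\E_G\beta(\theta,u)$ implies $y_k=x_k$.
\end{defn}

We assume throughout that the equilibrium under each belief is unique, a property on which \cite{SAJ22} also relies. It holds, for example, if each $\beta(\theta,\cdot)$ is either strictly increasing or identically zero.

\subsection{Signalling and the Planner's Objective}
A \emph{mechanism} $\pi$ is a Markov kernel from states to public signals. The planner commits to it in advance. Agents observe the signal, update by Bayes' rule and play the equilibrium $\fin^*$. Given goal sets $\goal(\theta)\subseteq\R^K$, let
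\[
V(\pi)=\Prob\{\fin^*\in\goal(\theta)\},\qquad V^*=\sup_\pi V(\pi).
\]
We refer to the event $\{\fin^*\in\goal(\theta)\}$ as \emph{compliance}.

In an ordered model, let $Q$ be the quantile function of $F$. We write $\theta=Q(U)$, where the \emph{rank} $U$ is uniform on $(0,1)$. A mechanism may depend on $U$, because $U$ can be generated from $\theta$ by randomizing at atoms. If $F$ is atomless, then $U=F(\theta)$.

\section{Stateless Information Design}
\label{sec:stateless}
In this section $\goal(\theta)=\goal$ is a fixed closed set. We first express the equilibrium through inequalities that are linear in the belief, and then solve the planner's problem.

\subsection{Equilibrium Characterization}
Let $s_k=x_1+\dots+x_k$, with $s_0=0$. Set $v(u)=v_k$ for $s_{k-1}\le u<s_k$ and $v(1)=0$. Write $v(u-)$ for the left limit, with $v(0-)=\infty$. Define
\[
y_k(u)=\min\{x_k,(s_k-u)^+\},\qquad \eta(u,\theta)=\beta(\theta,u)-v(u).
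\]
The outcome $\fin(u)$ fills the workplace to occupancy $u$ in order of benefit. The function $\eta$ is the net cost of attending for the next agent. It is nondecreasing in $u$, and in an ordered model it is also nondecreasing in $\theta$. The following lemma adapts Proposition 1 of \cite{SAJ22}.

\begin{lemma}
\label{lem:eq}
The equilibrium under a belief $G$ is $\fin(m)$, where $m=m(G)$ satisfies, for all $u\in[0,1]$,
\[
m\le u\iff \E_G\beta(\theta,u)\ge v(u),\qquad
m\ge u\iff \E_G\beta(\theta,u)\le v(u-).
\]
If $\E_G\beta(\theta,u)$ equals $v(u)$ or $v(u-)$, then $m=u$.
\end{lemma}

\subsection{Optimal Information Design}
The set of acceptable occupancies $A=\{u:\fin(u)\in\goal\}$ is closed. Let $m_0=m(F)$. If $m_0\in A$, disclosing nothing gives $V^*=1$. Otherwise define
\begin{align*}
u_L&=\min\big(A\cap[m_0,1]\big), & \eta_L(\theta)&=v(u_L-)-\beta(\theta,u_L),\\
u_H&=\max\big(A\cap[0,m_0]\big), & \eta_H(\theta)&=\beta(\theta,u_H)-v(u_H).
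\end{align*}
The subscripts stand for news of low and high risk. If one of the two intersections is empty, the corresponding function is set to the constant $-1$. By Lemma \ref{lem:eq},
\begin{equation}
\label{eq:neg}
\E_F\eta_L<0\quad\text{and}\quad \E_F\eta_H<0.
\end{equation}
In an ordered model we also define
\begin{align*}
h_L&=\max\Big\{p\in[0,1]:\int_0^p\eta_L(Q(s))\,ds\ge0\Big\},\\
h_H&=\max\Big\{p\in[0,1]:\int_{1-p}^1\eta_H(Q(s))\,ds\ge0\Big\}.
\end{align*}

\begin{theorem}
\label{thm:stateless}
Let $\goal$ be closed and suppose $m_0\notin A$.
\begin{itemize}
\item[(a)] For every state space and prior,
\[
V^*=\inf_{\lambda_L,\lambda_H\ge0}\ \E_F\max\{0,\ 1+\lambda_L\eta_L(\theta),\ 1+\lambda_H\eta_H(\theta)\}.
\]
The value is attained by a mechanism with at most three signals $L,H,0$, in which $L$ induces $u_L$ and $H$ induces $u_H$.

\item[(b)] In an ordered model, $V^*=\min\{1,h_L+h_H\}$, and the following mechanisms are optimal.

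If $h_L+h_H\le1$, send $L$ when $U\le h_L$, send $H$ when $U>1-h_H$, and send $0$ otherwise.

If $h_L+h_H>1$, send $H$ when $U>h_L$. When $U\le h_L$, send $H$ with probability
\[
\lambda=\frac{\int_{h_L}^1\eta_H(Q(s))\,ds}{-\int_0^{h_L}\eta_H(Q(s))\,ds}\in[0,1)
\]
and send $L$ otherwise.

\item[(c)] In an ordered model, three signals are necessary if and only if $h_L,h_H>0$ and $h_L+h_H<1$. In that case the best value with two signals is $\max\{h_L,h_H\}$.
\end{itemize}
\end{theorem}

The regimes of \cite{SAJ22} are special cases. Their (R1) is $m_0\in A$. In their (R3) we have $h_H=0$, and in their (R4) we have $h_L=0$. Within their intermediate regime (R2), the existential condition (R2a) is equivalent to $h_L+h_H\ge1$. Indeed, (R2a) gives $V^*=1$, and when $h_L+h_H\geq 1$ the mechanisms in (b) have the form that (R2a) asks for.

In the rest of (R2), the planner announces the two tails and abandons the middle. Part (c) shows that the two-signal structure of \cite{SAJ22} does not extend to this case, and that insisting on it can cost half of the value.

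\section{Stateful Information Design}
\label{sec:stateful}
We now take an ordered model and a nonincreasing \emph{capacity limit} $\ell:[0,M]\to[0,1]$. Compliance means that the equilibrium occupancy is at most $\ell(\theta)$. This is the scaled capacity objective of \cite{SAJ22}, whose function $b$ is $1-\ell$. The prior remains arbitrary.

By Lemma \ref{lem:eq}, disclosing $\theta$ yields compliance exactly when the \emph{deficit}
\[
d(\theta)=\eta^-(\ell(\theta),\theta)
\]
is zero. We then call $\theta$ \emph{safe}, and otherwise \emph{unsafe}. An unsafe state can comply only if it is pooled with higher states. Define
\[
\rho(\theta)=\frac{d(\theta)}{\eta^+(\ell(\theta),M)},\qquad
R(u,u';\theta)=\frac{\eta^+(u,\theta)}{\eta^+(u',\theta)}\quad(u\le u'),
\]
with $0/0=0$ and $t/0=\infty$ for $t>0$. Thus $\rho(\theta)$ is the mass of the worst state $M$ needed to offset a unit mass of $\theta$. We call $\theta$ \emph{hopeless} if $\rho(\theta)=\infty$. We make two assumptions.

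\textbf{(A1)} If $u\le u'$ both satisfy $\eta(\cdot,0)\le0<\eta(\cdot,M)$, then $R(u,u';\theta)$ is nondecreasing in $\theta$.

\textbf{(A2)} The function $\rho$ is nondecreasing on $[0,M]$.

The first says that higher states have a comparative advantage in supporting lower occupancies. The second says that the limit becomes harder to support as the risk grows. For the affine cost, let $\Gamma(u)=(v(u)-c_0(u))/c(u)$, with $\Gamma(0)=\infty$. Compliance then means that the posterior mean is at least $\gamma(\theta)=\Gamma(\ell(\theta))$, and
\begin{equation}
\label{eq:rhoaffine}
\rho(\theta)=\frac{(\gamma(\theta)-\theta)^+}{(M-\gamma(\theta))^+}.
\end{equation}

\begin{prop}
\label{prop:scope}
\leavevmode
\begin{itemize}
\item[(a)] (A1) holds for the affine cost \eqref{eq:affine} and for the saturating cost \eqref{eq:sat}.
\item[(b)] In every ordered model and for every $\epsilon\ge0$, the cap $\beta(\theta,u)\le\epsilon$ is a capacity limit satisfying (A2).
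\item[(c)] For the affine cost, (A2) holds whenever $(\gamma(\theta)-\theta)^+$ is nondecreasing.
\end{itemize}
\end{prop}

Under (A2) the safe states form an initial segment of $[0,M]$. Let $p_0$ be its probability. If $p_0=1$, full disclosure gives $V^*=1$, so suppose $p_0<1$. The cumulative deficit
\[
D(s)=\int_0^s d(Q(r))\,dr
\]
vanishes on $[0,p_0]$ and is strictly increasing on $[p_0,1]$. Define a nonincreasing function $\alpha$ on $\R$ by
\[
\alpha(D(s))=\ell(Q(s))\quad\text{for }p_0<s<1,
\]
with $\alpha(z)=1$ for $z\le0$ and $\alpha(z)=0$ for $z\ge D(1)$. If deficits are covered from the lowest state upward, then $\alpha(z)$ is the limit being supported once an amount $z$ has been covered. Rank $r$ can contribute toward that limit at the rate
\[
S(z,r)=\lim_{z'\downarrow z}\eta^+(\alpha(z'),Q(r)).
\]
If the planner gives up the ranks above $t$ and uses them in increasing order, the amount covered evolves according to
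\begin{equation}
\label{eq:ode}
Z_t(t)=0,\qquad Z_t'(r)=S(Z_t(r),r)\quad\text{for a.e. }r\in(t,1).
\end{equation}

\begin{lemma}
\label{lem:ode}
Assume (A2) and $p_0<1$. For each $t\in[0,1]$, problem \eqref{eq:ode} has a unique Lipschitz solution. The equation
\begin{equation}
\label{eq:root}
Z_t(1)=D(t)
\end{equation}
has a unique root $t^*$ in $[p_0,1]$, and $t^*<1$.
\end{lemma}

\begin{theorem}
\label{thm:stateful}
Consider an ordered model with a nonincreasing capacity limit satisfying (A1) and (A2). For every prior with $p_0<1$,
\[
V^*=t^*.
\]
With $Z=Z_{t^*}$, the following mechanism $\pi^*$ is optimal:
\begin{itemize}
\item[(i)] if $p_0<U<t^*$, announce the occupancy $\ell(\theta)$;
\item[(ii)] if $U>t^*$ and $S(Z(U),U)>0$, announce the occupancy $\alpha(Z(U))$;
\item[(iii)] otherwise, disclose $\theta$.
\end{itemize}
Almost surely, an announced occupancy is the equilibrium occupancy, and compliance holds if and only if $U<t^*$.
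\end{theorem}

Agents who hear an occupancy are not told whether it came from (i) or (ii). The announcement is nonincreasing in the rank in both cases, so the compliant states and the abandoned states are paired in increasing order. For an atomless prior the mechanism is deterministic. Since $Z_t(1)-D(t)$ is strictly decreasing on $[p_0,1]$, the cutoff can be located by bisection.

Call a mechanism a \emph{cutoff mechanism} if, for some $\hat\theta$, it almost surely complies when $\theta<\hat\theta$ and fails when $\theta>\hat\theta$. The mechanism $\pi^*$ is one. The next result shows what (A2) and the large signal set are needed for.

\begin{prop}
\label{prop:sharp}
Consider an ordered model with a jointly continuous cost and a nonincreasing capacity limit.
\begin{itemize}
\item[(a)] Suppose that the safe states form a possibly empty initial segment of $[0,M]$ and that (A2) fails. Then there is a three-point prior under which no cutoff mechanism is optimal.
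\item[(b)] Assume (A1) and (A2). Suppose that $\beta(\theta,\cdot)$ is strictly increasing for $\theta>0$, that $\ell$ is strictly decreasing on $\{0<\rho<\infty\}$, and that $F$ is atomless with $M$ in its support. If $V^*<\Prob\{\rho(\theta)<\infty\}$, then no mechanism with countably many signals is optimal.
\end{itemize}
\end{prop}

\section{Numerical Examples}
\label{sec:numerical}
All examples use the affine cost, and their values follow from the theorems above.

\emph{A stateless goal that needs three signals.} Take two groups of mass $1/2$ with benefits $9$ and $3$. Let $\beta=4\theta u$ and $\theta\sim\mathrm{Unif}[0,10]$. The planner wants the groups' remote masses to be similar: $\goal=\{\fin:|y_1-y_2|\le1/4\}$. This set is closed and convex, as \cite{SAJ22} requires. We get $A=[0,1/4]\cup[3/4,1]$ and $m_0=0.45$. Then $\eta_L=3-3\theta$ and $\eta_H=\theta-9$, so $h_L=h_H=1/5$ and $V^*=2/5$. Full disclosure and the best two-signal mechanism each give $1/5$. No disclosure gives $0$.

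\emph{A cap on the infection cost.} Take one group with benefit $5$, the cost $\beta=\theta u$, the cap $\epsilon=3$, and $\theta\sim\mathrm{Unif}[5,20]$ with $M=20$. On the support of the prior, $\ell(\theta)=3/\theta$ and $d(\theta)=2$. The function $Z(r)=r-1/3$ solves \eqref{eq:ode} for $t=1/3$, and $Z(1)=2/3=D(1/3)$. Hence $V^*=1/3$. The mechanism pools each $\theta\in(5,10)$ with $2\theta$ and announces $3/\theta$. No disclosure gives $1/6$ and full disclosure gives $0$. Since $\Prob\{\rho<\infty\}=7/15$, Proposition \ref{prop:sharp}(b) shows that the optimum cannot be attained with countably many signals.

\emph{A constant safety margin.} Let $\theta\sim\mathrm{Unif}[0,1]$ and $\gamma(\theta)=\theta+\delta$ with $0<\delta<1$. This arises from one group with benefit $\delta/2$, the cost $\beta=\theta u$ and the limit $\ell(\theta)=\delta/(2\theta+2\delta)$. Substituting $Z_t=D(\sigma)$ turns \eqref{eq:ode} into $\delta\sigma'(r)=(r-\sigma(r)-\delta)^+$. Equation \eqref{eq:root} becomes
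\[
t^*=1-2\delta+(2\delta-\tau)e^{-(1-\tau)/\delta},\qquad \tau=\max\{t^*,\delta\}.
\]
Pooling an interval of length $w$ contributes $(w/2-\delta)^+$ to the objective, so no partition into intervals improves on no disclosure. Table \ref{tab} gives the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Mechanism & $\delta=0.05$ & $\delta=0.10$ & $\delta=0.25$ & $\delta=0.50$\\
\hline
Full disclosure & 0 & 0 & 0 & 0\\
No disclosure (best interval partition) & 0.450 & 0.400 & 0.250 & 0\\
Theorem \ref{thm:stateful} & 0.857 & 0.753 & 0.500 & 0.184\\
\hline
\end{tabular}
\caption{Probability of compliance with a constant safety margin.}
\label{tab}
\end{table}

\emph{The three-state instance of \cite{SAJ22}.} The states $(0.4,0.6,1)$ have probabilities $(0.3,0.3,0.4)$ and thresholds $\gamma=(0.5,0.9,1.2)$. Thus $\rho=(0.2,3,\infty)$. Extending $\rho$ monotonically, with $\gamma=(\theta+\rho)/(1+\rho)$ on $[0,1)$, gives (A2). Let $w$ be the mass of the middle state below the cutoff. The remaining mass $0.3-w$ offsets an equal mass of the lowest state. The top state covers the rest, so $0.2w+3w=0.4$. This gives $V^*=0.3+w=0.425$, the value that \cite{SAJ22} obtains by linear programming.

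\section{Concluding Remarks}
With unique equilibria, every closed stateless goal is served optimally by three public signals, and in ordered models the solution depends on two tail probabilities. For capacity limits satisfying (A1) and (A2), the solution depends on a single cutoff, although it may use a continuum of signals. We have not solved the stateful problem without these assumptions. In particular, limits with a few constant tiers generally violate (A2).

The stateful solution also exposes a weakness of the objective. A planner who maximizes the unweighted probability of compliance lets the limit fail in the most dangerous states. An explicit solution with weights that increase with the risk would therefore be of practical interest.

\section{Appendix}
We use the following standard rearrangement inequality. Let $f$ be nondecreasing on $[0,M]$, and either bounded or $[0,\infty]$-valued. Then every event $C$ of probability $p$ satisfies
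\begin{equation}
\label{eq:rearr}
\int_0^p f(Q(s))\,ds\ \le\ \E[f(\theta)\one_C]\ \le\ \int_{1-p}^1 f(Q(s))\,ds .
\end{equation}
When a mechanism is fixed, $m$ denotes the equilibrium occupancy as a random variable. By Lemma \ref{lem:eq}, it is a measurable function of the signal.

\subsection{Proof of Lemma \ref{lem:eq}}
Let $B(u)=\E_G\beta(\theta,u)$, which is continuous and nondecreasing. The benefits are strictly ordered, so every equilibrium has the form $\fin(u)$. At $\fin(u)$, the largest benefit of a remote agent is $v(u)$, and the smallest benefit of an attending agent is $v(u-)$. Hence $\fin(u)$ is an equilibrium if and only if
\[
v(u)\le B(u)\le v(u-).
\]
Our conventions make the first inequality vacuous at $u=1$ and the second at $u=0$. This proves the last claim of the lemma.

The function $B-v$ is nondecreasing, right-continuous and nonnegative at $1$. So the first inequality holds exactly on an interval $[m_1,1]$. The function $B(u)-v(u-)$ is its left limit, so the second holds exactly on an interval $[0,m_2]$ with $m_2\ge m_1$. The equilibrium occupancies form the interval $[m_1,m_2]$, and uniqueness gives $m_1=m_2=m$. \qed

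\subsection{Proof of Theorem \ref{thm:stateless}}
(a) Let $\mathcal G$ be the set of pairs $(g_L,g_H)$ of nonnegative measurable functions on $\Theta$ with $g_L+g_H\le1$. It is convex and weakly compact in $L^2(F)^2$. Therefore the maximum
\[
W=\max\big\{\E[g_L+g_H]:\ (g_L,g_H)\in\mathcal G,\ \E[g_L\eta_L]\ge0,\ \E[g_H\eta_H]\ge0\big\}
\]
is attained.

Given any mechanism, let $C_L=\{m\ge u_L\}$ and $C_H=\{m\le u_H\}$, where an event is empty if its target is undefined. These events are disjoint and determined by the signal. Their union contains the compliance event. Lemma \ref{lem:eq} gives
\begin{equation}
\label{eq:Cj}
\E[\eta_j(\theta)\one_{C_j}]\ge0,\qquad j\in\{L,H\}.
\end{equation}
Thus the functions $g_j=\Prob(C_j\mid\theta)$ are feasible, and $V^*\le W$.

For the converse, it suffices to find a maximizer for which both constraints are equalities. We then send $j$ with probability $g_j(\theta)$ and send $0$ otherwise. If $u_j$ is undefined, the constraint forces $g_j=0$. Every signal $j$ of positive probability induces exactly $u_j\in A$, by Lemma \ref{lem:eq}.

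Let $(g_L,g_H)$ be a maximizer. Suppose first that $W<1$. If constraint $j$ were strict, we could add a small multiple of $1-g_L-g_H$ to $g_j$ and increase the objective. So both constraints are equalities.

Suppose next that $W=1$, so that $g_L+g_H=1$. By \eqref{eq:neg}, neither function is almost surely $1$. Hence $P_j=\E g_j>0$ for both $j$. Let $G_j$ be the distribution with density $g_j/P_j$ relative to $F$. Since $\E_{G_j}\eta_j\ge0>\E_F\eta_j$, there is $e_j\in(0,1]$ such that
\[
G_j'=e_jG_j+(1-e_j)F\quad\text{satisfies}\quad \E_{G_j'}\eta_j=0 .
\]
Choose probabilities $P_j'$ proportional to $P_j/e_j$. Then $\sum_jP_j'(G_j'-F)$ is a multiple of $\sum_jP_j(G_j-F)=0$. The functions $g_j'=P_j'\,dG_j'/dF$ therefore sum to $1$ and satisfy both constraints with equality. In both cases $V^*=W$, and the value is attained as claimed.

Finally,
\[
W=\max_{g\in\mathcal G}\ \inf_{\lambda_L,\lambda_H\ge0}\ \E\big[g_L(1+\lambda_L\eta_L)+g_H(1+\lambda_H\eta_H)\big].
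\]
By Sion's theorem \cite{S58}, the maximum and infimum can be exchanged when the function is continuous and affine in each variable, both domains are convex, and the domain of the maximum is compact. Maximizing pointwise over $g$ then gives the formula.

(b) The function $\eta_L$ is nonincreasing and $\eta_H$ is nondecreasing. By \eqref{eq:rearr} and \eqref{eq:Cj}, every mechanism has $\Prob(C_j)\le h_j$. Hence $V^*\le\min\{1,h_L+h_H\}$.

By \eqref{eq:neg} we have $h_L,h_H<1$, so continuity gives
\begin{equation}
\label{eq:tails}
\int_0^{h_L}\eta_L(Q(s))\,ds=0=\int_{1-h_H}^1\eta_H(Q(s))\,ds.
\end{equation}
If $h_L+h_H\le1$, the two tails are disjoint. By \eqref{eq:tails} and Lemma \ref{lem:eq}, each tail of positive probability induces its target. The value is thus at least $h_L+h_H$.

If $h_L+h_H>1$, then $h_L,h_H>0$, so both targets are defined. The function $p\mapsto\int_{1-p}^1\eta_H(Q(s))\,ds$ is concave and vanishes at $0$ and $h_H$. It is therefore nonnegative at $1-h_L<h_H$. This is the numerator of $\lambda$, and by \eqref{eq:neg} the denominator is strictly larger. The choice of $\lambda$ makes the conditional mean of $\eta_H$ given $H$ zero. By \eqref{eq:tails}, the conditional mean of $\eta_L$ given $L$ is also zero. Both signals comply, so the value is $1$.

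(c) If $h_L=0$, $h_H=0$ or $h_L+h_H\ge1$, the mechanism in (b) uses at most two signals. Otherwise $V^*<1$, so at most one signal of a two-signal mechanism complies. Its compliance event then lies in $C_L$ or in $C_H$, and its value is at most $\max\{h_L,h_H\}<V^*$. Announcing only the larger tail attains this bound. \qed

\subsection{Proof of Proposition \ref{prop:scope}}
(a) Take $u\le u'$ as in (A1). Since $\eta(0,\cdot)=-v_1<0$, we have $u>0$. The states with $\eta(u,\theta)>0$ form an upper interval, and $R(u,u';\cdot)$ vanishes outside it. So it suffices to check monotonicity on this interval.

For the affine cost, $\eta(u,\theta)=c(u)(\theta-\Gamma(u))$. The condition $\eta(u',0)\le0$ gives $v(u')-c_0(u')\ge0$, and hence $\Gamma(u)\ge\Gamma(u')$. Therefore
\[
R(u,u';\theta)=\frac{c(u)}{c(u')}\Big(1-\frac{\Gamma(u)-\Gamma(u')}{\theta-\Gamma(u')}\Big)
\]
is nondecreasing for $\theta>\Gamma(u)$.

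For the saturating cost, let $w(u)=1-v(u)/\bar\beta\le1$, which is nondecreasing. Where $\eta>0$,
\[
\partial_\theta\log\eta(u,\theta)=f(w(u),c(u)),\qquad f(w,c)=\frac{c}{we^{\theta c}-1}.
\]
Consider the region $w\le1<we^{\theta c}$. There $f$ is decreasing in $w$. Its derivative in $c$ has the sign of $we^{\theta c}(1-\theta c)-1$, which is nonpositive because $e^x(1-x)\le1$. Raising $c(u)$ to $c(u')$ and then $w(u)$ to $w(u')$ stays in the region. Hence $\partial_\theta\log R\ge0$.

(b) The cap corresponds to the nonincreasing limit $\ell(\theta)=\max\{u:\beta(\theta,u)\le\epsilon\}$. If $\ell(\theta)<1$, then $\beta(\theta,\ell(\theta))=\epsilon$, so
\[
d(\theta)=\big(v(\ell(\theta))-\epsilon\big)^+ .
\]
If $\ell(\theta)=1$, both sides are zero. Thus the numerator of $\rho$ is nondecreasing. Its denominator is nonincreasing, so (A2) holds.

(c) The unsafe states form an upper interval, on which $\gamma$ is nondecreasing. Now apply \eqref{eq:rhoaffine}. \qed

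\subsection{Proof of Lemma \ref{lem:ode}}
Let $\Lambda=\sup\beta$. The function $S$ takes values in $[0,\Lambda]$. It is nonincreasing and right-continuous in $z$ and nondecreasing in $r$, and hence jointly Borel. Let $\Exc$ be the countable set of points at which one of the monotone functions $\alpha$ and $v\circ\alpha$ is discontinuous. Since $\beta$ is continuous in $u$,
\begin{equation}
\label{eq:regular}
S(z-,r)=S(z,r)=\eta^+(\alpha(z),Q(r))\qquad\text{for all }z\notin\Exc\text{ and all }r.
\end{equation}
We also use the fact that the derivative of a Lipschitz function vanishes almost everywhere on the preimage of a countable set.

\emph{Existence.} The function $S_n(z,r)=n\int_0^{1/n}S(z+w,r)\,dw$ is $n\Lambda$-Lipschitz in $z$. By Picard iteration, \eqref{eq:ode} with $S_n$ in place of $S$ has a solution $Z^n$, which is $\Lambda$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $Z$. Along it, monotonicity and right-continuity give
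\[
S(Z(r),r)\le\liminf_nS_n(Z^n(r),r)\le\limsup_nS_n(Z^n(r),r)\le S(Z(r)-,r).
\]
Applying Fatou's lemma on subintervals, we obtain
\[
S(Z(r),r)\le Z'(r)\le S(Z(r)-,r)\quad\text{a.e.}
\]
Where $Z(r)\notin\Exc$, the two bounds agree. Almost everywhere on $Z^{-1}(\Exc)$ we have $0\le S(Z(r),r)\le Z'(r)=0$. So $Z$ solves \eqref{eq:ode}.

\emph{Uniqueness and dependence on $t$.} Since $S$ is nonincreasing in $z$, any two solutions $Z,\tilde Z$ of the differential equation satisfy $(Z-\tilde Z)(Z'-\tilde Z')\le0$ almost everywhere. So $|Z-\tilde Z|$ is nonincreasing. This gives uniqueness and shows that solutions cannot cross. For $t<t'$ we have $0\le Z_t(t')-Z_{t'}(t')\le\Lambda(t'-t)$, and therefore
\[
0\le Z_t(1)-Z_{t'}(1)\le\Lambda(t'-t).
\]
Thus $Z_t(1)-D(t)$ is continuous and strictly decreasing on $[p_0,1]$. It is nonnegative at $p_0$ and equals $-D(1)<0$ at $1$. \qed

\subsection{Proof of Theorem \ref{thm:stateful}}
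We first show that $\pi^*$ achieves $t^*$. We then construct a nondecreasing price of compliance and a budget that no mechanism can exceed. The mechanism $\pi^*$ spends the whole budget on the cheapest states.

\textbf{Step 1: $\pi^*$ complies when $U<t^*$.}
For $r\in(t^*,1)$ let $a(r)=\alpha(Z(r))$, which is nonincreasing in $r$. Call $r$ \emph{idle} if $S(Z(r),r)=0$. Call $r$ \emph{active} if $S(Z(r),r)>0$ and $Z(r)\in(0,D(t^*))\setminus\Exc$.

The function $Z$ takes values in $[0,D(t^*)]$, and $Z'=0$ almost everywhere on the preimage of $\Exc\cup\{0,D(t^*)\}$. So almost every $r\in(t^*,1)$ is idle or active. By \eqref{eq:regular} and the definition of $\alpha$, each active $r$ satisfies
\begin{equation}
\label{eq:active}
\eta(a(r),Q(r))=S(Z(r),r)>0,\qquad a(r)=\ell(Q(s))\ \text{ for some }s\in(p_0,t^*).
\end{equation}
Let $g\ge0$ be Borel. Substituting $z=D(s)$ and $z=Z(r)$, and using $Z(1)=D(t^*)$, we get
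\begin{equation}
\label{eq:balance}
\int_{p_0}^{t^*}g(\ell(Q(s)))\,d(Q(s))\,ds=\int_0^{D(t^*)}g(\alpha(z))\,dz=\int_{\text{active}}g(a(r))\,\eta(a(r),Q(r))\,dr.
\end{equation}
Let $O$ be the event that $\pi^*$ announces an occupancy, and let $\hat u$ be that occupancy. In case (i) we have $\eta(\hat u,\theta)=-d(\theta)$. So \eqref{eq:balance} says that $\E[g(\hat u)\eta(\hat u,\theta)\one_O]=0$ for all bounded Borel $g\ge0$. Hence the conditional mean of $\eta(\hat u,\theta)$ given the signal is zero on $O$. By Lemma \ref{lem:eq}, $m=\hat u$ almost surely on $O$.

The ranks in $(p_0,t^*)$ therefore comply almost surely. The ranks below $p_0$ are safe and disclosed, so they comply as well. Thus $V(\pi^*)\ge t^*$.

\textbf{Step 2: hopeless states.}
From now on, fix an arbitrary mechanism, and let $C=\{m\le\ell(\theta)\}$. We must show $\Prob(C)\le t^*$. By Lemma \ref{lem:eq},
\begin{equation}
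\label{eq:obed}
\E[\eta(m,\theta)\mid\text{signal}]\ge0.
\end{equation}
Let $I=\{u:\eta(u,M)>0\}$, an upper interval of $[0,1]$. The event $\{m\notin I\}$ is determined by the signal, and on it $\eta(m,\theta)\le0$. By \eqref{eq:obed}, $\eta(m,\theta)=0$ almost surely on this event. It follows that, almost surely,
\begin{equation}
\label{eq:unsafe}
C\text{ holds and $\theta$ is unsafe}\quad\Longrightarrow\quad \eta(m,\theta)\le-d(\theta)<0\ \text{ and }\ m,\ell(\theta)\in I.
\end{equation}
In particular, hopeless states almost surely fail, under every mechanism. If $Q(s)$ is hopeless for all $s\in(t^*,1)$, we are done. So assume that there is $s^*\in(t^*,1)$ with $u^*:=\ell(Q(s^*))\in I$.

\textbf{Step 3: a multiplier on occupancies.}
Let $N$ consist of the state $0$, the safe states, and the states $Q(r)$ with $r$ idle. Define
\[
J=\{u\in I:\ \eta(u,\theta)\le0\text{ for all }\theta\in N\}.
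\]
This is an initial segment of $I$, and (A1) applies to any two of its points. We claim that
\begin{equation}
\label{eq:inJ}
s\in(t^*,1)\ \text{ and }\ \ell(Q(s))\in I\quad\Longrightarrow\quad \ell(Q(s))\in J.
\end{equation}
If $\theta$ is zero or safe and $\theta'$ is unsafe, then $\theta\le\theta'$ by (A2), so
\begin{equation}
\label{eq:safe}
\eta(\ell(\theta'),\theta)\le-d(\theta')<0.
\end{equation}
This applies to $\theta'=Q(s)$. If $r$ is idle, then $D(s)>D(t^*)\ge Z(r)$, so
\[
\eta^+(\ell(Q(s)),Q(r))=\eta^+(\alpha(D(s)),Q(r))\le S(Z(r),r)=0.
\]
This proves \eqref{eq:inJ}. In particular, $u^*\in J$.

Define the nonincreasing function
\[
\xi(u)=\inf\{Q(r): r\text{ active},\ a(r)\le u\},\qquad\inf\emptyset=M.
\]
Since $a$ is nonincreasing, every active $r$ satisfies
\begin{equation}
\label{eq:xi}
\xi(u)\le Q(r)\ \text{ for }u\ge a(r),\qquad \xi(u)\ge Q(r)\ \text{ for }u<a(r).
\end{equation}
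By \eqref{eq:active}, $a(r)\ge\ell(Q(s))$ for all active $r$ and all $s\in(t^*,1)$. Hence
\begin{equation}
\label{eq:xiM}
\xi=M\ \text{ on }[0,\ell(Q(s)))\qquad\text{for every }s\in(t^*,1).
\end{equation}

For $u<u'$ in $J$, let
\[
\Pi(u,u')=\inf\Big\{\prod_{i=1}^nR\big(u_{i-1},u_i;\xi(u_{i-1})\big):\ n\ge1,\ u=u_0<\dots<u_n=u'\Big\}\in[0,1],
\]
and let $\Pi(u,u)=1$. For $u\le u'\le u''$ we have $R(u,u'';\theta)=R(u,u';\theta)R(u',u'';\theta)$; both sides vanish if $\eta^+(u,\theta)=0$, and otherwise the ratios cancel. Since $\xi$ is nonincreasing, (A1) shows that refining a partition cannot increase its product. Therefore
\[
\Pi(u,u'')=\Pi(u,u')\,\Pi(u',u'').
\]
Comparing factor by factor with (A1) also gives, for any state $\theta$,
\begin{equation}
\label{eq:compare}
\begin{aligned}
\xi\le\theta\text{ on }[u,u')&\ \Longrightarrow\ \Pi(u,u')\le R(u,u';\theta),\\
\xi\ge\theta\text{ on }[u,u')&\ \Longrightarrow\ \Pi(u,u')\ge R(u,u';\theta).
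\end{aligned}
\end{equation}
By \eqref{eq:xiM} and \eqref{eq:compare}, $\Pi(u,u^*)=R(u,u^*;M)>0$ for $u\le u^*$ in $J$. We may thus define
\[
q(u)=\begin{cases}1/\Pi(u,u^*)&u\in J,\ u<u^*,\\ \Pi(u^*,u)&u\in J,\ u\ge u^*,\\ 0&u\notin J.\end{cases}
\]
Then $q(u')=q(u)\Pi(u,u')$ for all $u\le u'$ in $J$. Two properties follow.
\begin{itemize}
\item[(P1)] On $I$, both $q(u)$ and $q(u)\eta(u,M)$ are nonincreasing, and the latter is at most $\eta(u^*,M)$.
\item[(P2)] If $s\in(t^*,1)$ and $\ell(Q(s))\in I$, then $q(\ell(Q(s)))>0$.
\end{itemize}
For (P1), apply \eqref{eq:compare} with $\theta=M$, and recall that $J$ is an initial segment of $I$. The bound holds with equality for $u\le u^*$. For (P2), the point $\ell(Q(s))$ lies in $J$ by \eqref{eq:inJ}. By \eqref{eq:xiM} and \eqref{eq:compare}, the value of $\Pi$ between this point and $u^*$ is the positive number $R(\cdot,\cdot\,;M)$.

\textbf{Step 4: prices on states.}
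Let
\[
\phi(\theta)=\sup_{u\in[0,1]}q(u)\,\eta^+(u,\theta).
\]
This function is nonnegative, nondecreasing, bounded by (P1), and zero on $N$. We claim that
\begin{equation}
\label{eq:contact}
\phi(Q(r))=q(a(r))\,\eta(a(r),Q(r))\qquad\text{for every active }r.
\end{equation}
Write $a=a(r)$ and $\theta=Q(r)$. By \eqref{eq:active}, $\eta(a,\theta)>0$, so $a\in I$.

Suppose $a\in J$, and let $u\in J$. By \eqref{eq:xi} and \eqref{eq:compare}, we have $q(u)\le q(a)R(a,u;\theta)$ if $u>a$, and $q(a)\ge q(u)R(u,a;\theta)$ if $u<a$. Either way $q(u)\eta^+(u,\theta)\le q(a)\eta(a,\theta)$, which gives \eqref{eq:contact}.

Suppose $a\notin J$. Then $q(a)=0$, and $\eta(a,\theta_0)>0$ for some $\theta_0\in N$. By \eqref{eq:active} and \eqref{eq:safe}, $\theta_0$ is neither zero nor safe. So $\theta_0=Q(r_0)$ for an idle $r_0$. If $r_0<r$, then \eqref{eq:regular} gives
\[
0<\eta^+(a,Q(r_0))=S(Z(r),r_0)\le S(Z(r_0),r_0)=0,
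\]
which is impossible. Hence $r_0>r$ and $\phi(\theta)\le\phi(\theta_0)=0$. This proves \eqref{eq:contact}.

Define the price of compliance by
\[
\kappa(\theta)=\begin{cases}\phi(\theta)+q(\ell(\theta))\,d(\theta)&\text{if }\rho(\theta)<\infty,\\ \infty&\text{if }\rho(\theta)=\infty.\end{cases}
\]
It vanishes on safe states. When $0<\rho(\theta)<\infty$, we have $\ell(\theta)\in I$ and
\[
q(\ell(\theta))\,d(\theta)=\big[q(\ell(\theta))\,\eta(\ell(\theta),M)\big]\,\rho(\theta).
\]
Both factors are nonnegative and nondecreasing in $\theta$, by (P1) and (A2). By (A2), the safe states lie below this range and the hopeless states lie above it. So $\kappa$ is nondecreasing on $[0,M]$. By (P2),
\begin{equation}
\label{eq:pos}
\kappa(Q(s))>0\qquad\text{for all }s\in(t^*,1).
\end{equation}

By Steps 1 and 2, $Q(s)$ is not hopeless for almost every $s<t^*$. Now apply \eqref{eq:balance} with $g=q$, then \eqref{eq:contact}, and recall that $\phi(Q(r))=0$ for idle $r$. We obtain
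\begin{equation}
\label{eq:spent}
\int_0^{t^*}\kappa(Q(s))\,ds=\int_0^{t^*}\phi(Q(s))\,ds+\int_{\text{active}}\phi(Q(r))\,dr=\E\phi(\theta)<\infty.
\end{equation}

\textbf{Step 5: the budget inequality.}
Let $X=q(m)\eta(m,\theta)$. With the convention $\infty\cdot0=0$, we have almost surely
\begin{equation}
\label{eq:pointwise}
X\le\phi(\theta)-\kappa(\theta)\one_C.
\end{equation}
If $C$ fails or $\theta$ is safe, this follows from the definition of $\phi$. Otherwise \eqref{eq:unsafe} applies, and $q(m)\ge q(\ell(\theta))$ by (P1). Then $X\le-q(\ell(\theta))d(\theta)=\phi(\theta)-\kappa(\theta)$.

The variable $X^+$ is bounded. Since $q(m)\ge0$ is determined by the signal, \eqref{eq:obed} gives $\E X^-\le\E X^+$. So $X$ is integrable and $\E X\ge0$. Combining \eqref{eq:rearr}, \eqref{eq:pointwise} and \eqref{eq:spent},
\begin{equation}
\label{eq:budget}
\int_0^{\Prob(C)}\kappa(Q(s))\,ds\ \le\ \E[\kappa(\theta)\one_C]\ \le\ \E\phi(\theta)\ =\ \int_0^{t^*}\kappa(Q(s))\,ds<\infty.
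\end{equation}
By \eqref{eq:pos}, this forces $\Prob(C)\le t^*$.

Hence $V^*=V(\pi^*)=t^*$. Since $\pi^*$ complies almost surely on $\{U<t^*\}$, it fails almost surely elsewhere. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
(a) Choose $\theta_1<\theta_2$ with $\rho(\theta_1)>\rho(\theta_2)$. Then $\theta_1$ is unsafe, and so is every higher state. In particular $\eta(\ell(M),M)<0$, so $\rho(M)=\infty$ and $\theta_2<M$. Since $0<\rho(\theta_2)<\infty$, the number $e=\eta(\ell(\theta_2),M)$ is positive. On $[\theta_1,\theta_2]$ we have $\eta(\ell(\theta),M)\ge e$, so $\rho$ is positive and finite there.

By uniform continuity, there is a finite grid from $\theta_1$ to $\theta_2$ such that $\beta(\cdot,u)$ changes by at most $e\rho(\theta_1)$ between adjacent points, for every $u$. Let $\theta''$ be the first grid point with $\rho(\theta'')<\rho(\theta_1)$, and let $\theta'$ be its predecessor. Then $\rho(\theta')>\rho(\theta'')$ and $d(\theta')\ge e\rho(\theta_1)$. Hence
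\[
\eta(\ell(\theta'),\theta'')\le-d(\theta')+e\rho(\theta_1)\le0.
\]
Give $M$ probability $p$, and give each of $\theta',\theta''$ probability $(1-p)/2$. Take $p>0$ so small that $p/\rho(\theta'')<(1-p)/2$. Pooling all of $M$ with mass $p/\rho(\theta'')$ of $\theta''$ induces the occupancy $\ell(\theta'')$. Thus $V^*\ge p/\rho(\theta'')$.

Under any mechanism, the event $B=\{m\le\ell(\theta')\}$ is determined by the signal. By Lemma \ref{lem:eq},
\[
0\le\E[\eta(\ell(\theta'),\theta)\one_B]\le-d(\theta')\,\Prob(B,\ \theta=\theta')+p\,\eta(\ell(\theta'),M).
\]
So the compliant mass of $\theta'$ is at most $p/\rho(\theta')$, which is less than its total mass. A cutoff mechanism must therefore fail at $\theta''$ and at $M$. Its value is at most $p/\rho(\theta')<V^*$.

(b) We use the notation of the proof of Theorem \ref{thm:stateful}. The hypothesis $V^*<\Prob\{\rho<\infty\}$ implies that $p_0<1$ and that the rank $s^*$ of Step 2 exists. Let $w(\theta)=q(\ell(\theta))d(\theta)$.

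Fix an optimal mechanism. Then \eqref{eq:budget} holds with equality throughout. Since $\E X\ge0$, inequality \eqref{eq:pointwise} is almost surely an equality. Moreover,
\begin{equation}
\label{eq:twosides}
\E[w(\theta)\one_C]=\E[\phi(\theta)(1-\one_C)].
\end{equation}
We show that both sides are positive. Since $F$ is atomless, $Q(s^*)<M$. Since $q(u^*)=1$, we have $\phi(\theta)\ge\eta^+(u^*,\theta)$, which is positive near $M$ by continuity. As $M$ is in the support of $F$, the event
\[
T=\{\theta>Q(s^*),\ \phi(\theta)>0\}
\]
has positive probability. On $T$ the state is unsafe and $\ell(\theta)\le u^*$. By \eqref{eq:unsafe} and (P1), $w(\theta)>0$ almost surely on $T\cap C$. If $\Prob(T\cap C)>0$, the left side of \eqref{eq:twosides} is positive. Otherwise the right side is. Hence $C\cap\{w(\theta)>0\}$ has positive probability.

Almost surely on this event, $q(m)\ge q(\ell(\theta))>0$ and $\eta(m,\theta)\le-d(\theta)<0$. Equality in \eqref{eq:pointwise} then forces $\eta(m,\theta)=\eta(\ell(\theta),\theta)$. Since $\theta>0$ almost surely, $\eta(\cdot,\theta)$ is strictly increasing, and so $m=\ell(\theta)$.

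Finally, $w(\theta)>0$ implies $0<\rho(\theta)<\infty$, and $\ell$ is injective on that set. Because $F$ is atomless, the law of $m$ is not concentrated on a countable set. The mechanism therefore uses uncountably many signals. \qed

\end{document}
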